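\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{How often to refactor in the Newton-Shamanskii method for quasi-birth-death problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Newton-Shamanskii method solves the quadratic matrix equation of a positive recurrent quasi-birth-death process by reusing each factorization of the Fr\'echet derivative for several steps. We ask how close a rule for refactoring can come to the cheapest schedule for the given equation. We work in exact arithmetic, start from zero, stop when the error meets a tolerance, and charge $1$ for a step and $\kappa$ for a factorization. We show that one schedule is at least as accurate as another on every equation exactly when the two are related by a subsequence order, and that every schedule is the only cheapest one for some equation. Nevertheless, reusing each factorization for $\lfloor\kappa\rfloor$ extra steps always costs less than twice the optimum. For integer $\kappa$ the worst-case factor is $2-1/(\kappa+1)$, and no rule that only monitors the infinity-norms of iterates, corrections, residuals and errors has a smaller one, even with randomization. Finding the cheapest schedule is NP-hard for every fixed rational $\kappa>0$.

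\vspace{2mm}\noindent\textbf{Keywords}: quadratic matrix equation, quasi-birth-death problems, Newton-Shamanskii method, competitive ratio, NP-hardness.
\end{abstract}

\section{Introduction}

We begin with notation. Inequalities between matrices are entrywise, $e$ is the column of ones, $I$ is the identity, and $\|\cdot\|$ is the infinity-norm. The length of a word $w$ is $|w|$, and $w^k$ stands for $k$ consecutive copies of $w$.

Our subject is the quadratic matrix equation
\begin{equation}\label{qme}
\Q(X)=AX^2+BX+C=0,
\end{equation}
where $A$, $B+I$ and $C$ are nonnegative $n\times n$ matrices whose sum is irreducible and stochastic. They hold the probabilities with which a quasi-birth-death process (QBD) with $n$ phases moves up one level, stays, or moves down one level. Let $p$ be the stationary vector of their sum. Every QBD in this paper is positive recurrent, that is,
\begin{equation}\label{rate}
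\rho=p^T(B+I+2A)e<1 .
\end{equation}
The minimal nonnegative solution $S$ of \eqref{qme} is then stochastic. Its entry $S_{ij}$ is the probability that the first passage from phase $i$ to the level below ends in phase $j$; see \cite{blm}.

The matrix $S$ can be computed by logarithmic reduction \cite{lr}, cyclic reduction \cite{cr} or Newton's method \cite{latouche}. Iteration bounds for Newton's method on such monotone systems are given in \cite{ekl,sey}. Guo \cite{guo} applied Shamanskii's variant \cite{sham}, in which the $k$th factorization of the derivative is reused for $n_k$ extra steps, and proved monotone convergence for every choice of the $n_k$. An extension to M/G/1-type chains is in \cite{guo2}. The experiments of \cite{guo} take $n_k=1$, and that paper notes the absence of any theory for the choice.

For general equations, the classical answer maximizes the local order of convergence per unit of work \cite{brent}, and Kelley \cite{kelley} analyzed the method at singular roots. The review \cite{cp} stresses that the best choice depends on the problem and calls for adaptive rules. For regularized Newton methods in optimization, Doikov, Chayti and Jaggi \cite{dcj} minimize a global complexity bound by spending equal work on Hessians and on steps. These analyses optimize an asymptotic rate or a bound over a class of problems. They do not compare a rule with the best schedule for the equation that is actually being solved.

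In this paper we make that comparison, which to our knowledge has not been considered. A step costs $1$, a factorization costs a further $\kappa>0$, the arithmetic is exact, and the iteration stops when the error is at most $\varepsilon$. For the initial guess $X_0=0$ we prove the following.
\begin{itemize}
\item One schedule gives an entrywise larger iterate than another on every QBD if and only if the second arises from the first by deleting steps and cancelling factorizations. Every schedule is the only cheapest one for some QBD (Theorems \ref{compare} and \ref{converse}).
\item The choice $n_k=m-1$ has worst-case ratio to the optimum exactly $(\kappa+m)/\min(m,\kappa+1)$. In particular, $n_k=\lfloor\kappa\rfloor$ is within a factor less than $2$ of the optimum for every QBD and every tolerance (Theorems \ref{upper} and \ref{lower}).
\item No rule that adapts to the observed norms, deterministic or randomized, has a ratio below $2-1/(\kappa+1)$. So $n_k=\kappa$ is the best such rule when $\kappa$ is an integer (Theorem \ref{lower}). This proof uses QBDs with very many phases. For fixed schedules and $\kappa\to\infty$, the factor $2$ is already forced by QBDs with no more phases than steps (Theorem \ref{small}).
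\item Finding the cheapest schedule is NP-hard for every fixed rational $\kappa>0$, even at tolerance $1/2$ (Theorem \ref{hard}).
\end{itemize}

Several of our tools have earlier sources. The monotonicity arguments are in the tradition of \cite[Chapter 13]{or} and build on \cite{guo}. Balancing two costs to obtain a factor $2$ is the idea of the ski-rental problem \cite{kmrs}. There randomization improves the factor \cite{kmmo}, while here it does not for integer $\kappa$. Esparza, Kiefer and Luttenberger \cite{npa} described Newton iterates by trees of bounded Strahler number, and Lemma \ref{trees} extends their description to frozen derivatives. Our reduction is modelled on hardness proofs for the shortest common supersequence problem \cite{ru,midd}. Its main new ingredient is Lemma \ref{ladder}, which encodes a suitable word in a QBD with one phase per letter.

Section 2 describes the method and its schedules. Section 3 contains the theorems and their proofs. Section 4 gives two examples, and Section 5 concludes.

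\section{Newton-Shamanskii Method and Its Schedules}

The Fr\'echet derivative of $\Q$ at $N$ is
\begin{equation*}
\Q'_N(Z)=AZN+(AN+B)Z .
\end{equation*}
A step from $X$ with the derivative frozen at $N$ produces
\begin{equation}\label{step}
\Phi(X,N)=X-(\Q'_N)^{-1}\Q(X).
\end{equation}
This requires the solution of a Sylvester-type equation. Its coefficients depend only on $N$, so their reduction to triangular form \cite{laub} can be kept for later steps. We call this reduction a factorization.

We write $\F$ for a step with a new factorization and $\R$ for a step that reuses the last one. A \emph{schedule} is a word in these letters that begins with $\F$. It is finite unless we say otherwise.

\vspace{3mm}
\noindent\textbf{Newton-Shamanskii algorithm with schedule $w$}

\vspace{1mm}
\noindent Put $Y_0=X_0$. For $t=1,\dots,|w|$, compute
\begin{equation}\label{alg}
N_t=\begin{cases}Y_{t-1},& w_t=\F,\\ N_{t-1},& w_t=\R,\end{cases}
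\qquad Y_t=\Phi(Y_{t-1},N_t).
\end{equation}
Return $X(w)=Y_{|w|}$.
\vspace{3mm}

A \emph{cycle} consists of a letter $\F$ and the letters $\R$ that directly follow it. In the notation of \cite{guo}, the $k$th cycle is $\F\R^{n_k}$. We set
\begin{equation*}
\cost(w)=|w|+\kappa\cdot(\text{number of letters $\F$ in $w$}).
\end{equation*}
Fix $0<\varepsilon<1$. A schedule \emph{succeeds} if $\|S-X(w)\|\le\varepsilon$. The iterates will satisfy $0\le X(w)\le S$, so this error is the computable number $\|e-X(w)e\|$. Let $\OPT$ be the least cost of a successful schedule. It is finite because Newton's method converges. The cost of an infinite schedule is that of its shortest successful prefix. The infinite schedule that repeats $\F\R^{m-1}$ is said to have \emph{period} $m$.

Order the letters by $\R<\F$. We write $w\preceq v$ if there are positions $1\le j_1<\dots<j_{|w|}\le |v|$ with $w_i\le v_{j_i}$ for all $i$.

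This relation can be tested greedily. Continue $v$ by infinitely many letters $\F$, and let $\nu(t)$ be the first position after $t$ that carries an $\F$. For a schedule $w$ of length $\ell$, define
\begin{equation}\label{greedy}
g_1=1,\qquad g_i=\begin{cases}g_{i-1}+1,& w_i=\R,\\ \nu(g_{i-1}),& w_i=\F.\end{cases}
\end{equation}
These positions embed $w$ in the continued word, and by induction $g_i\le j_i$ for any other embedding. Hence
\begin{equation}\label{test}
w\preceq v\quad\Longleftrightarrow\quad g_\ell\le |v| .
\end{equation}
We also note that $\nu(t)\le t+L$ for all $t\ge1$ when $|v|\le L$.

\section{Analysis of the Schedules}

\subsection{Preliminary}

Call $X$ \emph{admissible} if $0\le X\le S$ and $\Q(X)\ge0$. The zero matrix is admissible. The following facts are Theorem 3.1 and Lemmas 3.1, 3.2 and 3.4 of \cite{guo}.

\begin{lemma}\label{known}
For $0\le N\le S$, the matrix $-[N^T\otimes A+I\otimes AN+I\otimes B]$ is a nonsingular M-matrix, so $\G_N=(-\Q'_N)^{-1}$ exists. Moreover:
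\begin{itemize}
\item[(a)] if $Z\ge0$ and $0\le N\le N'\le S$, then $0\le\G_N(Z)\le\G_{N'}(Z)$;
\item[(b)] if $X$ is admissible and $0\le N\le X$, then $\Phi(X,N)$ is admissible and $\Phi(X,N)\ge X$.
\end{itemize}
\end{lemma}

Thus, for admissible $X_0$, the iterates \eqref{alg} are admissible, the sequences $Y_t$ and $N_t$ are nondecreasing, and $N_t\le Y_{t-1}$.

\subsection{Monotone comparison}

We first show that a step is monotone in both of its arguments.

\begin{lemma}\label{mono}
Suppose that
\begin{itemize}
\item[(i)] $X$ and $X'$ are admissible,
\item[(ii)] $0\le N\le X\le X'$ and $N\le N'\le X'$.
\end{itemize}
Then $\Phi(X,N)\le\Phi(X',N')$.
\end{lemma}

\begin{proof}
With $Z=X'-X\ge0$ we have
\begin{align*}
\Phi(X',N)-\Phi(X,N)&=\G_N\bigl(\Q(X')-\Q(X)-\Q'_N(Z)\bigr)\\
&=\G_N\bigl(A(X-N)Z+AZ(X-N)+AZ^2\bigr)\ge0 .
\end{align*}
Since $\Q(X')\ge0$, Lemma \ref{known}(a) gives $\Phi(X',N)\le\Phi(X',N')$.
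\end{proof}

\begin{theorem}\label{compare}
Let $X_0$ be admissible. If $w\preceq v$, then $X(w)\le X(v)\le S$.
\end{theorem}

\begin{proof}
Let $j_1<\dots<j_{|w|}$ be an embedding and put $j_0=0$. Write $Y_t,N_t$ for the matrices generated by $w$ and $Y'_t,N'_t$ for those generated by $v$. We prove $N_i\le N'_{j_i}$ and $Y_i\le Y'_{j_i}$ by induction on $i$.

We know that $Y_{i-1}\le Y'_{j_{i-1}}\le Y'_{j_i-1}$. If $w_i=\F$, then $v_{j_i}=\F$, so $N_i=Y_{i-1}\le Y'_{j_i-1}=N'_{j_i}$. If $w_i=\R$, then $i\ge2$ and $N_i=N_{i-1}\le N'_{j_{i-1}}\le N'_{j_i}$. In both cases Lemma \ref{mono} gives $Y_i\le Y'_{j_i}$. Finally, $X(w)\le Y'_{j_{|w|}}\le X(v)$.
\end{proof}

The comparison yields a guarantee that holds equation by equation.

\begin{theorem}\label{upper}
For every QBD, every admissible $X_0$ and every tolerance, the schedule of period $m$ costs at most $\alpha_m\OPT$, where
\begin{equation}\label{alpha}
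\alpha_m=\frac{\kappa+m}{\min(m,\kappa+1)} .
\end{equation}
For $m=\lfloor\kappa\rfloor+1$ we have $\alpha_m<2$. If $\kappa$ is an integer, then $\alpha_{\kappa+1}=2-1/(\kappa+1)$.
\end{theorem}

\begin{proof}
Let $w$ be a cheapest successful schedule, with cycles of lengths $m_1,\dots,m_k$, and put $s_i=\lceil m_i/m\rceil$. The $i$th cycle embeds in $(\F\R^{m-1})^{s_i}$. Therefore
\begin{equation}\label{embed}
w\preceq(\F\R^{m-1})^{s_1+\dots+s_k}.
\end{equation}
The right side succeeds by Theorem \ref{compare}, and it costs $(\kappa+m)\sum_i s_i$. On the other hand,
\begin{equation*}
\OPT=\sum_i(\kappa+m_i)\ge\sum_i\bigl(\kappa+1+(s_i-1)m\bigr)\ge\min(m,\kappa+1)\sum_i s_i .
\end{equation*}
For $m=\lfloor\kappa\rfloor+1$ we get $\alpha_m=1+\kappa/m$, which gives the last two claims.
\end{proof}

\subsection{Iterates and trees}

From now on $X_0=0$, and all the QBDs that we construct have $B=-I$. A first passage to the level below is then either one step down, or one step up followed by two successive first passages. We record it as a binary tree: a leaf in the first case, and a root with two subtrees in the second.

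Fix a schedule $v$, continued by letters $\F$ as in Section 2. For positions $a,b\ge1$ put
\begin{equation*}
a\star b=\begin{cases}\max(a,b)+1,&\text{if $a$ and $b$ lie in the same cycle},\\ \max(a,b),&\text{otherwise}.\end{cases}
\end{equation*}
This operation is nondecreasing in each argument. Indeed, raising the maximum by one makes up for any lost increment, and raising the smaller argument towards the larger cannot separate their cycles.

The \emph{rank} $r(T)$ of a tree is $1$ for a leaf, and $r(T')\star r(T'')$ for a root with subtrees $T'$ and $T''$. It is at least the rank of each subtree, and at most the number of nodes on a longest branch.

\begin{lemma}\label{trees}
Let $B=-I$ and $X_0=0$. Then $(Y_t)_{ij}$ is the probability that the first passage from phase $i$ ends in phase $j$ and has a tree of rank at most $t$. In particular, if $T_i$ is the random tree of the first passage from phase $i$, then
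\begin{equation}\label{error}
\|S-X(v)\|=\max_i\Pr\bigl(r(T_i)>|v|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $W_t$ be the matrix of these probabilities, so that $W_0=0$. Given $t\ge1$, let $s$ be the first position of the cycle containing $t$, and put $N=W_{s-1}$ and $Z=W_t-W_{t-1}$. We have $a\star b\le t$ exactly when both arguments are at most $t-1$, or one equals $t$ and the other is at most $s-1$. These cases are disjoint. By the Markov property,
\begin{equation*}
W_t=C+AW_{t-1}^2+AZN+ANZ .
\end{equation*}
This says that $-\Q'_N(Z)=\Q(W_{t-1})$. So $W_t$ obeys the recursion \eqref{alg}, and $W_t=Y_t$ by induction.
\end{proof}

A \emph{comb} with no teeth is a leaf. A comb with teeth $U_1,\dots,U_K$ is a root whose left subtree is $U_1$ and whose right subtree is the comb with teeth $U_2,\dots,U_K$.

\begin{lemma}\label{comb}
Let $T$ be a comb with teeth $U_1,\dots,U_K$. Let $a\ge1$ and put $\lambda_k=\max(r(U_k)-a,0)$.
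\begin{itemize}
\item[(a)] If $k\ge1$ of the teeth have rank at least $a$, then $r(T)\ge\min(a+k-1,\nu(a))$.
\item[(b)] $r(T)\le\nu(a)+\sum_k\lambda_k$.
\item[(c)] If $a\ge\nu(1)$ and $K\ge1$, then $r(T)\le a+K-1+\sum_k\lambda_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Build the comb from its final leaf, one tooth at a time, and use the monotonicity of $\star$.

(a) The first tooth of rank at least $a$ brings the rank to at least $a$. Each further one raises this lower bound by one until it reaches $\nu(a)$, since $a\star b=b+1$ for $a\le b<\nu(a)$.

(b) Suppose that the current rank is at most $\nu(a)+s$, where $s$ is the sum of the $\lambda_k$ used so far. This is true at the start. A tooth with $\lambda_k=0$ preserves the bound, because $a\star(\nu(a)+s)=\nu(a)+s$. A tooth with $\lambda_k\ge1$ gives a rank of at most
\begin{equation*}
\max(a+\lambda_k,\nu(a)+s)+1\le\nu(a)+s+\lambda_k .
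\end{equation*}

(c) All teeth have rank at most $b=a+\sum_k\lambda_k$, and $b\star1=b$ because $b$ lies beyond the first cycle. Each of the other $K-1$ teeth raises the bound by at most one.
\end{proof}

We can now encode a schedule in a QBD.

\begin{lemma}\label{det}
Let $w$ be a schedule and $L\ge1$. For every sufficiently large $n$ there is a QBD with $n$ phases such that each schedule $v$ with $|v|\le L$ satisfies the following.
\begin{itemize}
\item[(a)] If $w\preceq v$, then $X(v)=S$.
\item[(b)] Otherwise, at $t=|v|$ the matrices $S-Y_t$, $Y_t$, $Y_t-Y_{t-1}$ and $\Q(Y_t)$ all have norm $1$.
\end{itemize}
If $|w|\ge2$, then also $\|A\|=\|B\|=\|C\|=1$.
\end{lemma}

\begin{proof}
Let $\ell=|w|$ and let $D_1$ be a leaf. If $w_i=\R$, let $D_i$ be a root with two copies of $D_{i-1}$. If $w_i=\F$ and $i\ge2$, let $D_i$ be a comb whose teeth are $L+1$ copies of $D_{i-1}$. Then $r(D_i)=g_i$ for all $i$. This follows from $a\star a=a+1$ in the first case, and from Lemma \ref{comb}(a),(b) and $\nu(a)\le a+L$ in the second.

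List the nodes of $D_\ell$ in prefix order, and append isolated leaves until there are $n$ nodes. With indices modulo $n$, put $A_{j,j+1}=1$ if node $j$ is internal and $C_{j,j+1}=1$ if it is a leaf. The other entries of $A$ and $C$ are zero, and $B=-I$. The phases form one cycle, so the chain is irreducible. Fewer than half of the nodes are internal, so $\rho<1$.

The first passage from phase $j$ is deterministic, and its tree is the subtree at node $j$. The largest rank of such a tree is $g_\ell$. By \eqref{test} and \eqref{error}, $X(v)=S$ if and only if $w\preceq v$.

By Lemma \ref{trees}, the four matrices in (b) have integer entries. They lie between $0$ and $S$; for the last one, use $0\le\Q(Y_t)\le C+AS^2=S$. So each has norm $0$ or $1$. If $Y_t\ne S$, then $\Q(Y_t)$ and $\Q(Y_{t-1})$ are nonzero by the minimality of $S$. Hence $Y_t\ne Y_{t-1}$ and $Y_t\ne0$, which proves (b).
\end{proof}

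\begin{theorem}\label{converse}
Let $X_0=0$.
\begin{itemize}
\item[(a)] $X(w)\le X(v)$ holds for every QBD if and only if $w\preceq v$. The same is true of the inequality $\|S-X(v)\|\le\|S-X(w)\|$.
\item[(b)] For every $\kappa>0$ and every schedule $w$, there is a QBD on which $w$ is the only cheapest successful schedule for all $0<\varepsilon<1$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{compare} and from Lemma \ref{det} with $L=\max(|v|,|w|)$. For (b), take $L\ge\cost(w)$. Then $w$ succeeds. A successful $v$ with $\cost(v)\le\cost(w)$ has length at most $L$, so $w\preceq v$. Thus $v$ has at least as many letters as $w$, and at least as many letters $\F$. Both counts must be equal, which forces $v=w$.
\end{proof}

\subsection{Optimality of the factor}

In practice one often decides when to refactor by watching the residual. We define a \emph{monitoring rule} to be a procedure that chooses the next letter after each unsuccessful step. It may use $\kappa$, $\varepsilon$, $n$, random bits, the norms of $A$, $B$ and $C$, and the norms of all iterates, corrections, residuals and errors so far. This includes every fixed schedule, and every rule based on the normalized residual NRes of \cite{guo}. The \emph{ratio} of a rule is the supremum over all QBDs of its expected cost divided by $\OPT$.

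\begin{theorem}\label{lower}
Let $X_0=0$, $0<\varepsilon<1$ and $\kappa>0$.
\begin{itemize}
\item[(a)] The schedule of period $m$ has ratio exactly $\alpha_m$.
\item[(b)] Every monitoring rule has ratio at least $2-1/(\kappa+1)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply Lemma \ref{det} with $L=km$. For $w=\F^k$, the periodic schedule costs $k\kappa+(k-1)m+1$, while $\OPT\le k(\kappa+1)$. For $w=\F\R^{km-1}$ it costs $k(\kappa+m)$, while $\OPT\le\kappa+km$. Letting $k\to\infty$ shows that the ratio is at least $\alpha_m$. Theorem \ref{upper} gives equality.

(b) Let $K$ be large, $H=\lceil(\kappa+1)K\rceil$ and $L\ge H+\kappa K$. Apply Lemma \ref{det}, with one common value of $n$, to the words
\begin{equation*}
\F\R^{h-1}\quad(1\le h\le H),\qquad \F^k\quad(1\le k\le K).
\end{equation*}
Fix the random bits. On the QBD of the word $\F$ the iteration stops before any decision is made. On all the others, the rule sees the same numbers until it stops or has made $L$ steps. Its first $L$ letters are therefore given by a word $v$ that does not depend on the QBD.

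Let $f_h$ be the number of letters $\F$ among the first $h$ letters of $v$. Let $b_k$ be the number of $h\le H$ with $f_h<k$. Each pair $(h,k)$ satisfies $k\le f_h$ or $f_h<k$, so
\begin{equation}\label{young}
\sum_{h=1}^Hf_h+\sum_{k=1}^Kb_k\ge HK .
\end{equation}
On the QBD of $\F\R^{h-1}$ the rule makes exactly $h$ steps and pays $c_h=h+\kappa f_h$. On the QBD of $\F^k$ it stops at the $k$th letter $\F$ of $v$, or it makes more than $L$ steps. In either case it pays $c'_k\ge\kappa k+b_k$. By \eqref{young},
\begin{equation*}
\frac1\kappa\sum_hc_h+\sum_kc'_k\ge\frac{H^2}{2\kappa}+HK+\frac{\kappa K^2}{2}\ge\frac{(2\kappa+1)^2}{2\kappa}K^2 .
\end{equation*}
This remains true after taking expectations. The same weighted sum of the optimal costs is at most
\begin{equation*}
\frac1\kappa\sum_h(h+\kappa)+\sum_k(\kappa+1)k=\frac{(\kappa+1)(2\kappa+1)}{2\kappa}K^2+O(K).
\end{equation*}
Letting $K\to\infty$, we see that the ratio is at least $(2\kappa+1)/(\kappa+1)$.
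\end{proof}

\subsection{Processes with few phases}

The QBDs of Lemma \ref{det} have exponentially many phases. We now replace their trees by random ones, which need far fewer.

A \emph{ladder} has phases $1,\dots,\ell$ and parameters $q_1=0$ and $q_2,\dots,q_\ell\in(0,1)$. From phase $i$ it moves up one level into phase $i-1$ with probability $q_i$. Otherwise it moves down one level, into phase $i+1$ if $i<\ell$ and into phase $\ell$ if $i=\ell$. Several ladders are \emph{joined} by redirecting the down step from the last phase of each into the last phase of the next, in cyclic order.

By induction, a first passage from a phase $i<\ell$ ends in phase $i+1$. Hence $T_1$ is a leaf, and $T_i$ is a comb whose teeth are $K_i$ independent copies of $T_{i-1}$. The number $K_i$ is independent of the teeth and satisfies
\begin{equation}\label{geom}
\Pr(K_i\ge k)=q_i^k,\qquad \mathbb{E}\binom{K_i}{s}=\mu_i^s,\qquad\text{where }\mu_i=\frac{q_i}{1-q_i}.
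\end{equation}
Joining ladders does not change the laws of these trees. The resulting phase chain is irreducible. All first passages have finite mean duration, so the drift $\rho-1$ is negative and \eqref{rate} holds.

We shall use one property of the geometric law. If each tooth is good with probability $\pi>0$, then the number of good teeth is geometric with mean $\mu_i\pi$. It is therefore at least $k$ with probability
\begin{equation}\label{thin}
\Bigl(\frac{\mu_i\pi}{1+\mu_i\pi}\Bigr)^k\ge1-\frac{k}{\mu_i\pi}.
\end{equation}

Call a schedule \emph{sparse} if it begins with $\F\F$, ends with $\F$, and does not contain $\R\R$.

\begin{lemma}\label{ladder}
Let $w$ be a sparse schedule of length $\ell$, and let $L\ge2$. There is a ladder with $\ell$ phases, whose parameters are explicit rationals with $O(\ell\log L)$ bits, such that each schedule $v$ with $|v|\le L$ satisfies the following.
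\begin{itemize}
\item[(a)] If $w\preceq v$, then $\|S-X(v)\|\le1/4$.
\item[(b)] Otherwise, $\|S-X(v)\|\ge3/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $M=16(L+1)$ and $\eta_i=(M+1)^{i-\ell-1}$ for $1\le i\le\ell$. Let $\sigma_1=1$, and for $i\ge2$ define
\begin{equation*}
\begin{aligned}
q_i&=\eta_{i-1},&\sigma_i&=\eta_{i-1}^2&&\text{if }w_i=\R,\\
\mu_i&=M/\sigma_{i-1},&\sigma_i&=1&&\text{if }w_i=\F.
\end{aligned}
\end{equation*}
Fix $v$, and let $g_i$ be as in \eqref{greedy}. We prove by induction that
\begin{align}
\Pr\bigl(r(T_i)\ge g_i\bigr)&\ge\begin{cases}3/4,&w_i=\F,\\ \sigma_i/4,&w_i=\R,\end{cases}\label{low}\\
\Pr\bigl(r(T_i)\ge g_i+j\bigr)&\le\sigma_i\eta_i^{\,j}\qquad(j\ge1).\label{high}
\end{align}
Both hold for $i=1$, since $r(T_1)=g_1$. For $i\ge2$ we apply Lemma \ref{comb} to $T_i$ with $a=g_{i-1}$, and call a tooth good if its rank is at least $a$.

\emph{Case $w_i=\F$.} Here $g_i=\nu(a)$. A tooth is good with probability at least $\sigma_{i-1}/4$, so the mean number of good teeth is at least $4(L+1)$. By \eqref{thin}, there are at least $L+1$ of them with probability at least $3/4$. Lemma \ref{comb}(a) and $\nu(a)\le a+L$ then give \eqref{low}.

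If $r(T_i)\ge g_i+j$, then $\sum_k\lambda_k\ge j$ by Lemma \ref{comb}(b). So there are teeth $k_1<\dots<k_s$ and positive integers $j_1,\dots,j_s$ with sum $j$ such that $\lambda_{k_1}\ge j_1,\dots,\lambda_{k_s}\ge j_s$. By the union bound, \eqref{geom} and the induction hypothesis, this has probability at most
\begin{equation*}
\sum_{s=1}^j\binom{j-1}{s-1}\mu_i^s\sigma_{i-1}^s\eta_{i-1}^{\,j}=M(M+1)^{j-1}\eta_{i-1}^{\,j}\le\eta_i^{\,j}.
\end{equation*}

\emph{Case $w_i=\R$.} Here $g_i=a+1$. Since $w$ is sparse, we have $w_{i-1}=\F$, $\sigma_{i-1}=1$ and $a\ge g_2=\nu(1)$. Write $\eta=\eta_{i-1}=q_i$. With probability at least $\eta^2(3/4)^2\ge\sigma_i/4$, the comb has at least two teeth and the first two are good. Lemma \ref{comb}(a) then gives \eqref{low}.

If $r(T_i)\ge g_i+j$, then $K_i\ge1$, and Lemma \ref{comb}(c) gives $\sum_{k\le K_i}(1+\lambda_k)\ge j+2$. Consider the first partial sum that reaches $j+2$. It yields positive integers $j_1,\dots,j_s$ with sum $j+2$ such that $K_i\ge s$ and $\lambda_k\ge j_k-1$ for all $k\le s$. For a given sequence $j_1,\dots,j_s$, this event has probability at most
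\begin{equation*}
\eta^s\prod_{k=1}^s\eta^{\,j_k-1}=\eta^{\,j+2}.
\end{equation*}
There are $2^{j+1}\le4^j$ such sequences. The total is at most $\eta^2(4\eta)^j\le\sigma_i\eta_i^{\,j}$, which completes the induction.

If $w\preceq v$, then $g_i\le|v|$ for all $i$. By \eqref{error} and \eqref{high}, the error is at most $\eta_\ell\le1/4$. Otherwise $g_\ell>|v|$. Since $w_\ell=\F$, \eqref{low} shows that the error is at least $3/4$.
\end{proof}

As a first application, we show that the factor $2$ does not depend on having a huge number of phases. Call a QBD \emph{small} if, for $\varepsilon=1/2$, every successful schedule has at least $n$ steps.

\begin{theorem}\label{small}
Let $X_0=0$ and $\varepsilon=1/2$. For every $\delta>0$ there is $\kappa_0$ such that, for $\kappa\ge\kappa_0$, each fixed infinite schedule costs more than $(2-\delta)\OPT$ on some small QBD.
\end{theorem}

\begin{proof}
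Let $\mathcal{H}_\ell$ be the ladder with $q_2=\dots=q_\ell=8/9$, so that $\mu_i=8$. For every schedule we have $\Pr(r(T_i)\ge i)>1/2$. This follows by induction: by \eqref{thin}, two teeth of rank at least $i-1$ exist with probability more than $(4/5)^2$, and Lemma \ref{comb}(a) applies. Hence $\mathcal{H}_\ell$ is small.

In the other direction, $r(T_i)>t$ requires a path with $t$ edges from the root. Such a path turns left fewer than $\ell$ times, and a given path is present with probability at most $(8/9)^t$. So
\begin{equation*}
\Pr\bigl(r(T_i)>t\bigr)\le(8/9)^t\sum_{j<\ell}\binom tj\le(8/9)^t\,16^\ell(17/16)^t=16^\ell(17/18)^t .
\end{equation*}
For $t=70\ell$ this is less than $1/2$. Thus every schedule of length $70\ell$ succeeds.

Let $t_j(\ell)$ be the number of steps that the schedule of period $2^j$ needs on $\mathcal{H}_\ell$. By the above and Theorem \ref{compare},
\begin{equation*}
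\ell\le t_j(\ell)\le t_{j+1}(\ell)\le70\ell .
\end{equation*}
By a diagonal argument, choose a sequence $\ell\to\infty$ along which $t_j(\ell)/\ell$ has a limit $\gamma_j$ for every $j$. These limits increase to some $\gamma\in[1,70]$. Given $\theta>0$, fix $j$ with $\gamma\le(1+\theta)\gamma_j$, and put $m=2^j$. None of these choices depends on $\kappa$.

Now fix $\kappa$. On $\mathcal{H}_\ell$ we have $\OPT\le(1+\kappa2^{-i})t_i(\ell)+\kappa$ for every $i$. Hence $\limsup\OPT/\ell\le\gamma$ along the sequence, and for its large members
\begin{equation*}
\OPT\le(1+\theta)^2t_j(\ell).
\end{equation*}

Suppose that an infinite schedule costs at most $\alpha\OPT$ on all small QBDs. Let its shortest successful prefix on $\mathcal{H}_\ell$ have $t$ letters, $k$ of them $\F$, and cost $c=t+\kappa k$. By \eqref{embed} and Theorem \ref{compare}, $t_j(\ell)\le t+km$. Therefore
\begin{equation*}
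c\le\alpha(1+\theta)^2(t+km).
\end{equation*}
Next take the ladder of Lemma \ref{ladder} for $w=\F^{k+1}$ and $L=t+1$. It is small, the same prefix fails on it, and $\F^{k+1}$ succeeds. Therefore
\begin{equation*}
c\le\alpha(k+1)(\kappa+1).
\end{equation*}
Adding the two inequalities gives $2c\le\alpha(1+\theta)^2\bigl(c+k(m+1)+\kappa+1\bigr)$. Since $k\le c/\kappa$ and $c\ge\ell\to\infty$, we obtain
\begin{equation*}
\alpha\ge\frac{2}{(1+\theta)^2\bigl(1+(m+1)/\kappa\bigr)} .
\end{equation*}
The right side exceeds $2-\delta$ if we first take $\theta$ small and then $\kappa$ large.
\end{proof}

\subsection{Hardness of the optimal choice}

A rule that reads the entries of $A$, $B$ and $C$ is not covered by Theorem \ref{lower}. Unless $\mathrm{P}=\mathrm{NP}$, it still cannot find the optimum in polynomial time.

\begin{theorem}\label{hard}
Fix a rational $\kappa>0$ and let $X_0=0$. Given a positive recurrent QBD with rational entries and a rational budget $\beta$, it is NP-hard to distinguish between the following cases:
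\begin{itemize}
\item[(a)] some schedule of cost at most $\beta$ has error at most $1/4$;
\item[(b)] every schedule of cost at most $\beta$ has error at least $3/4$.
\end{itemize}
\end{theorem}

\begin{proof}
We reduce from 3-SAT. Consider a formula in the variables $x_1,\dots,x_d$, and put
\begin{equation*}
u=\R\F\R\F\F,\qquad u^+=\R\F\F\F\F,\qquad u^-=\F\F\R\F\F,
\end{equation*}
\begin{equation*}
\beta=5d+2+\kappa(4d+2).
\end{equation*}
For $0\le i\le d$ define the words
\begin{equation*}
P_i=\F\F\,u^i\,\F^{4(d-i)},\qquad P_i'=\F\F\,\F^{4i}\,u^{d-i}.
\end{equation*}
Number the literals by $h(x_i)=4i-2$ and $h(\bar x_i)=4i$. For each clause, take the word of length $4d+3$ that has $\R$ at position $h(y)+1$ for each literal $y$ of the clause, and $\F$ elsewhere. These positions are odd and lie between $3$ and $4d+1$. So all our words are sparse.

Apply Lemma \ref{ladder} to each word with $L=\lceil\beta\rceil$, and join the ladders. This takes polynomial time. By \eqref{error}, the error on the joined QBD is the largest of the errors on its ladders. A schedule $v$ of cost at most $\beta$ has length at most $L$. Its error is therefore at most $1/4$ if all the words are $\preceq v$, and at least $3/4$ otherwise. It remains to prove that a schedule of the first kind exists if and only if the formula is satisfiable.

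We first claim that a schedule $v$ of cost at most $\beta$ satisfies $P_i\preceq v$ and $P_i'\preceq v$ for all $i$ if and only if
\begin{equation}\label{form}
v=\F\F\,z_1\cdots z_d,\qquad z_i\in\{u^+,u^-\}.
\end{equation}
Such a word costs exactly $\beta$. It has the required property, because $u$ and $\F^4$ both embed in $u^+$ and in $u^-$.

Conversely, $P_0\preceq v$ gives $v$ at least $4d+2$ letters $\F$, and $P_d\preceq v$ gives it at least $5d+2$ letters. The budget forces equality in both counts. Thus $v$ is at least $P_d$ letter by letter. Since $P_i\preceq v$, there are at least $4(d-i)$ letters $\F$ after position $5i+2$ of $v$. Since $P'_i\preceq v$, there are at least $4i+2$ up to that position. These bounds add up to $4d+2$, so both are equalities. Hence each of the $d$ blocks of five letters contains exactly one $\R$, in its first or third place. This proves the claim.

Read \eqref{form} as a truth assignment, with $x_i$ true when $z_i=u^+$. Then a literal $y$ is true exactly when the $h(y)$th letter $\F$ of $v$ is directly followed by $\R$.

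Let $w$ be the word of a clause. If one of its literals $y$ is true, then
\begin{equation*}
w\preceq\F^{h(y)}\,\R\,\F^{4d+2-h(y)}\preceq v .
\end{equation*}
If none is true, then induction in \eqref{greedy} shows that $g_j$ is the position of the $j$th letter $\F$ of the continued word $v$. Indeed, whenever $w_{j+1}=\R$, the $j$th letter $\F$ of $v$ is followed by another $\F$. Since $v$ has only $4d+2$ letters $\F$, we get $g_{4d+3}>|v|$, and $w\not\preceq v$.

So all the clause words embed in $v$ exactly when the assignment satisfies the formula.
\end{proof}

\section{Numerical Examples}

Both examples can be checked by hand. We report no machine timings.

\begin{example}
Table \ref{tab} lists the exact worst-case ratios \eqref{alpha} of four periodic schedules. They are Newton's method, the choice $m=2$ used in \cite{guo}, the classical period $m_*$ that maximizes the efficiency $\log(m+1)/(\kappa+m)$, and the choice $m=\kappa+1$. The first two ratios grow linearly in $\kappa$. The third is also unbounded, because $m_*/\kappa\to0$ as $\kappa\to\infty$. These are worst cases over all QBDs, and they do not say which period is best on a particular equation.
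\end{example}

\begin{table}[ht]
\begin{center}
\caption{Worst-case ratio of the cost to $\OPT$}\label{tab}
\vspace{1mm}
\begin{tabular}{|c|c|c|c|c|}\hline
$\kappa$ & $m=1$ & $m=2$ & $m=m_*$ & $m=\kappa+1$\\ \hline
1 & 2 & 3/2 & 3/2 \ ($m_*=2$) & 3/2\\
2 & 3 & 2 & 5/3 \ ($m_*=3$) & 5/3\\
5 & 6 & 7/2 & 2 \ ($m_*=5$) & 11/6\\
10 & 11 & 6 & 17/7 \ ($m_*=7$) & 21/11\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{example}
The schedules $\F\R\F$ and $\F\F\R$ have the same cost, and neither embeds in the other. Consider two QBDs with $11$ phases that run cyclically through the up and down steps
\begin{equation*}
\mathrm{u\,udd\,u\,udd\,udd}\qquad\text{and}\qquad\mathrm{u\,ududd\,ududd}.
\end{equation*}
Both have $\rho=10/11$. The first tree has rank $2\star(2\star2)$, which is $3$ for $\F\R\F$ and $4$ for $\F\F\R$. The second has rank $(1\star2)\star(1\star2)$, which is $4$ for $\F\R\F$ and $3$ for $\F\F\R$. By Lemma \ref{trees}, $\F\R\F$ returns $S$ exactly on the first QBD and has error $1$ on the second. For $\F\F\R$ the outcomes are reversed.
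\end{example}

\section{Conclusions}

We have studied the choice of the inner step counts in the Newton-Shamanskii method for positive recurrent QBDs, in exact arithmetic and with fixed costs for a step and a factorization. The cheapest schedule can be any schedule at all, and it is NP-hard to find. The simple choice $n_k=\lfloor\kappa\rfloor$ always costs less than twice as much, and for integer $\kappa$ no monitoring rule has a better guarantee. The QBDs in our lower bounds are artificial and their solutions are known in advance, so those bounds concern the choice of a schedule and not the difficulty of computing $S$ by other methods. We have not determined the best ratio for noninteger $\kappa$, which lies between $2-1/(\kappa+1)$ and $1+\kappa/(\lfloor\kappa\rfloor+1)$.

\end{document}
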